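# Next Value Learning and Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Using the Errors as the Index

**Abstract**

Kaufmann and Stephan showed that a class of $\{0,1\}$-valued functions is independently NV-learnable with polynomial working space and long term memory iff it is uniformly in PSPACE. This note gives a simpler proof, in which the index of a function is the learner's sequence of errors, read as a binary number. The learner followed by one exclusive-or then computes the required enumeration. Each direction consists of two assignments per stage, without case distinctions. The enumeration is one-one and lists precisely the functions learned. The argument extends to functions with larger values and shows that exact NV-learning implies independent NV-learning.

## 1 Introduction

In next value learning, which goes back to Barzdins [1], a machine sees the values of a function $f$ in their natural order and has to predict each one before it appears. The machine NV-learns $f$ if only finitely many predictions are wrong. Barzdins and Freivalds [2] characterized the NV-learnable classes as the subclasses of uniformly recursive classes. Kaufmann and Stephan [8] combined NV-learning with the limited memory of Freivalds, Kinber and Smith [6]. Their main theorem [8, Theorem 2.1] is the corresponding characterization for polynomial space.

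Their proof appears to be the only published one. To turn a learner into an enumeration, they take finite strings $\sigma$ as indices: the function $f_\sigma$ copies $\sigma$ and afterwards follows the learner. This is also the usual construction without resource bounds, see Belot [3, Proposition 3.1]. Another route, in the manner of Blum and Blum [4], would be to bound the complexity of each learned function and then to list all programs of that complexity with a universal machine.

The proof below needs neither initial segments nor a universal machine. It rests on the principle that a predictor and its errors determine the sequence. Shannon [10] used this principle for English text and Elias [5] made it the basis of predictive coding. In learning theory, Belot [3] builds sequences by prescribing where a predictor errs, and Lu [9] replays transcripts of mistakes in a different prediction model. The contribution here is to use the errors as the index in the theorem of Kaufmann and Stephan. The converse direction is Gold's learning by enumeration [7], as it is in [8]; only its implementation is shortened.

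The size of a number is the length of its binary representation. The size of an argument $x$ is denoted by $n$ and that of an index $i$ by $m$. Inputs are read-only and outputs count as working space. Every polynomial bound $p$ is taken to be nondecreasing with $p(n)\ge n$. The following notions are those of [8].

- **Learner:** In stage $x$ a machine $M$ receives $x$, the value $a=f(x-1)$ and the long term memory $w$ left by the previous stage. It returns a pair $M(x,a,w)$ consisting of a prediction for $f(x)$ and the new long term memory. Stage $0$ starts with $a=0$ and a fixed memory $w_0$. An *error* is an argument at which the prediction is wrong.
- **Independent NV-learning:** On every $f$ in the class $S$, the learner makes finitely many errors, and its working space and long term memory are bounded by one polynomial $p(n)$.
- **Exact NV-learning:** An enumeration of $S$ is given and $m$ is the size of the least index of $f$. Both resources are bounded by a polynomial in $m+n$, and the number of errors by a polynomial in $m$.
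- **Uniformly in PSPACE:** The class $S$ is contained in a family $f_0,f_1,\ldots$ of total functions such that one algorithm computes $f_i(x)$ from $i$ and $x$ in polynomial space $p(m+n)$.

For $\{0,1\}$-valued classes, all predictions and all values $f_i(x)$ are taken to be bits, since larger values can be replaced by $1$.

As in the proof in [8], an independent learner for such a class is taken to halt within its bounds on every $\{0,1\}$-valued function. If this is promised only on $S$, the usual clock enforces it. A stage within the bound $p(n)$ has $2^{O(p(n))}$ configurations, and it is stopped with the result $(0,w_0)$ when it exceeds the bound or that number of steps. This costs space $O(p(n))$ and changes nothing on $S$.

## 2 Error Sequences and PSPACE

This section proves the characterization and then compares the proof with the original one. The symbol $\oplus$ denotes exclusive-or and $i_y$ denotes the binary digit of $i$ with weight $2^y$.

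**Theorem 2.1** (Kaufmann and Stephan) *For a class $S$ of $\{0,1\}$-valued functions, independent* NV*-learnability with polynomial working space and long term memory is equivalent to being uniformly in* PSPACE.

**Proof** ($\Rightarrow$): Let $M$ learn $S$ with the bound $p(n)$. Define $f_i(x)$ by the following program.

> Start with $(a,w)=(0,w_0)$.
> For $y=0,1,\ldots,x$ do: $\quad(a,w):=M(y,a,w);\quad a:=a\oplus i_y$.
> Output $a$.

The program stores only $y,a,w$ and reuses the working space of $M$, so it runs in space $O(p(n))$.

Given $f\in S$, let $i$ be the sum of $2^y$ over the finitely many errors $y$ of $M$ on $f$. Suppose that pass $y$ starts with the pair $(a,w)$ which $M$ receives in stage $y$ on $f$, as pass $0$ does. The first assignment produces the prediction and the new memory of that stage. The second flips the prediction iff it is wrong. So the pass ends with $a=f(y)$ and the memory for stage $y+1$. By induction $f_i=f$.

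($\Leftarrow$): Let $S\subseteq\{f_0,f_1,\ldots\}$, where $f_i(x)$ is computable in space $p(m+n)$. The learner predicts $f_j(x)$, where $j$ is the number of its errors so far. It remembers $j$ and its last prediction $b$, both initially $0$.

> On input $x$ and $a$ do: $\quad j:=j+(a\oplus b);\quad b:=f_j(x)$.
> Predict $b$.

As $j\le x$, the long term memory is $O(n)$ and the working space is $O(p(2n))$. On $f_i$ the learner makes at most $i$ errors, because after $i$ errors it predicts with $f_i$ itself. ∎

The original proof is already short, and it also simulates the learner. Its simulation has two modes, copying $\sigma$ and following $M$. One has to choose $\sigma$ long enough, treat the arguments inside and outside its domain separately, and hand the right value and memory from one mode to the other. The hand-over takes some care: the loop printed in [8] needs an index shift, since it repeats the last bit of $\sigma$ at the first argument beyond $\sigma$. The program above has one mode, so these steps disappear. In the converse direction, remembering $b$ removes the separate case $x=0$ and the second evaluation of the family in each stage.

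With initial segments as indices, every learned function is listed infinitely often. With errors as indices it is listed once.

**Corollary 2.2** *The family constructed from $M$ above lists precisely the $\{0,1\}$-valued functions which $M$ learns, without repetition. With respect to this enumeration, $M$ is an exact* NV*-learner with at most $m$ errors.*

**Proof** The proof above applies to every function learned by $M$, so each of them is listed. Now let $i$ be arbitrary. Pass $y$ does not depend on $x$ and hence ends with $a=f_i(y)$. So the loop reproduces the run of $M$ on $f_i$, and $y$ is an error in this run iff $i_y=1$. Thus there are at most $m$ errors, and $f_i$ determines $i$. ∎

## 3 Larger Values and Exact NV-Learning

Kaufmann and Stephan remark that their characterization extends to functions whose values have polynomial size. They also adapt its proof to show that exactly learnable classes are independently learnable [8, Theorem 3.1]. The two programs above give both results. Note that an exact learner satisfies condition (b) below, with $c$ the size of the least index of $f$.

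**Theorem 3.1** *For a class $S$ of functions from natural numbers to natural numbers, the following are equivalent:*

(a) *$S$ is independently* NV*-learnable with polynomial working space and long term memory.*

(b) *There are a learner $M$ and a polynomial $p$ such that on each $f\in S$ the learner makes finitely many errors and keeps both resources within $p(c+n)$, where the constant $c$ may depend on $f$.*

(c) *$S$ is uniformly in* PSPACE.

**Proof** (a $\Rightarrow$ b): Take $c=0$.

(b $\Rightarrow$ c): The index now codes a sequence of numbers. Write $i$ in base $3$, cut it at every digit $2$ and read the blocks, beginning with the rightmost one, as binary numbers $i_0,i_1,\ldots$ Empty and missing blocks count as $0$. Each $i_y$ has size at most $m$ and, for $y\le x$, is found in space $O(m+n)$. Every sequence which is almost everywhere $0$ has arbitrarily large codes, since digits $2$ can be put in front.

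Run the first program of Theorem 2.1 with $\oplus$ taken bitwise. Clock every call of $M$ as in Section 1, but with the bound $p(m+n)$. Then $a$ and $w$ always have size $O(p(m+n))$, and each call has $2^{O(p(m+n))}$ configurations. So the program halts on all inputs and uses space $O(p(m+n))$.

Given $f\in S$, let $b_y$ be the prediction of $M$ for $f(y)$. The sequence $b_y\oplus f(y)$ is almost everywhere $0$; choose a code $i$ for it with $m\ge c$. The stages $y\le x$ of $M$ on $f$ halt within the bound $p(c+n)\le p(m+n)$, so the clock stops none of them. Since $b_y\oplus i_y=f(y)$, the induction in Theorem 2.1 gives $f_i=f$.

(c $\Rightarrow$ a): Use the second program of Theorem 2.1, increasing $j$ by one iff $a\ne b$. Again $j\le x$, so computing and storing $b=f_j(x)$ takes space $O(p(2n))$. The read-only input $a$ is compared with $b$ digit by digit. As before, there are at most $i$ errors on $f_i$. ∎
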